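# The Limits of Instance-Specific Noise under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how small instance-specific noise can be for real-valued functions on a finite data domain. Suppose each database $x$ is assigned an arbitrary error tolerance $r(x)$, to be met with probability $2/3$. A standard packing argument bounds from below the privacy parameter $\epsilon$ of any purely differentially private algorithm that meets these tolerances. We prove that this bound is always tight, up to absolute constant factors in $\epsilon$ and in the error. The constants do not depend on the function, its range or the size of the database. The algorithm is not efficient in general.

We also locate the limit of the smooth sensitivity framework of Nissim, Raskhodnikova and Smith. For small $\epsilon$, and with the freedom to replace the function by a surrogate, the framework is optimal up to constants for mean squared error. For error at constant confidence it can be worse than optimal by an unbounded factor.

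In dimension $d$, the packing bound is attained with a constant loss in $\epsilon$ and a factor $O(d)$ in the error. We prove a lower bound in $\ell_1^d$ showing that any constant loss in $\epsilon$ can force a factor $d^{\Omega(1)}$ in the error.

**Keywords:** differential privacy, smooth sensitivity, instance-specific noise, packing, lower bounds.

## 1 Introduction

A statistic that is fragile in the worst case is often stable on the data at hand. Nissim, Raskhodnikova and Smith [19] showed that a private algorithm can take advantage of this. Their framework scales the noise to the *smooth sensitivity* of the function at the actual database, so that different databases receive different accuracy.

It is natural to ask how much further the noise can be reduced. The question cannot be settled one database at a time, since an algorithm that always outputs $f(x_0)$ is private and has no error on $x_0$. Later work therefore fixes a benchmark and competes with it. We instead allow an arbitrary tolerance for each database, and ask for the least $\epsilon$ at which all the tolerances can be met together. Throughout, the data domain is finite and we place no bound on running time.

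**The Limit for All Algorithms.** Suppose many databases close to $x$ demand mutually incompatible answers. Then the output distribution on $x$ must reserve some probability for each of them, which forces $\epsilon$ to be large. Our main result is that, for real-valued functions and pure differential privacy, there is no other obstacle, up to constant factors in $\epsilon$ and in the error.

**The Limit of Smooth Sensitivity.** A more demanding condition, on pairs of databases, describes what can be achieved by adding smoothly scaled noise to any real-valued function of the data. For small $\epsilon$, the same condition describes the mean squared errors achievable by arbitrary private algorithms, again up to constants.

**Vector-Valued Functions.** In dimension $d$ the main result holds with an extra factor $O(d)$ in the error. We construct histogram queries for which a polynomial factor is unavoidable, unless the loss in $\epsilon$ grows with $d$.

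We now give the definitions, describe earlier work and state the results.

### 1.1 Privacy and Error Profiles

A database is a vector $x\in D^n$, where $D$ is finite. We write $d(x,y)$ for Hamming distance and call $x,y$ *neighbors* if $d(x,y)=1$.

**Definition 1.1** (Differential Privacy [10]). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(x)\in\mathcal S]\le e^{\epsilon}\Pr[\mathcal A(y)\in\mathcal S]+\delta$ for all neighbors $x,y$ and all events $\mathcal S$. If $\delta=0$ we call it $\epsilon$-private.*

**Definition 1.2** (Error Profile). *Let $f$ map $D^n$ to a normed space. An error profile is a function $r:D^n\to[0,\infty]$. The target $B_x$ of a database $x$ is the closed ball of radius $r(x)$ around $f(x)$. An algorithm $\mathcal A$ meets $r$ if $\Pr[\mathcal A(x)\in B_x]\ge 2/3$ for all $x$.*

No regularity is assumed. A profile may demand the exact answer on one database and nothing at all on its neighbor.

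### 1.2 Earlier Work on Instance-Specific Noise

The local sensitivity $LS_f(x)$ is the largest change in $f$ between $x$ and a neighbor. A function $S$ is *$\beta$-smooth* if $S(x)\le e^\beta S(y)$ for all neighbors $x,y$. The smooth sensitivity $S^*_{f,\beta}$ is the least $\beta$-smooth upper bound on $LS_f$. We use the following case of [19, Corollary 2.4].

**Claim 1.3** ([19]). *Let $g:D^n\to\mathbb R$, and let $S$ be a $\beta$-smooth upper bound on $LS_g$. If $\eta$ has density proportional to $1/(1+z^4)$, then the algorithm $x\mapsto g(x)+\frac{S(x)}{\beta}\eta$ is $10\beta$-private.*

Bun and Steinke [6] and Hladík and Tětek [14] found better noise distributions for this framework. Asi and Duchi [1] analyzed the inverse sensitivity mechanism against two benchmarks, the local minimax risk and the best unbiased algorithm. For general functions they match these with a logarithmic loss in $\epsilon$. Related mechanisms and benchmarks appear in [9,12,18]. Each of these works concerns particular profiles derived from $f$. To our knowledge, the set of all achievable profiles has not been described before.

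Packing is the standard source of lower bounds for pure privacy [2,13]. It is tight up to polylogarithmic factors for the worst-case Euclidean error of linear queries [4,13]. Beimel, Nissim and Stemmer [3] characterized pure private learning by the size of a global randomized cover. In our problem a global cover does not suffice, because the range may be arbitrarily large and the required resolution changes with the database. When $\delta>0$, obstacles other than packing arise already on the line [5].

### 1.3 The Growth Rate of a Profile

**Definition 1.4** (Growth Rate). *Let $\mathrm{Pack}(x,k)$ be the largest number of pairwise disjoint targets $B_y$ with $d(x,y)\le k$. The growth rate of $r$ is*
$$\gamma(f,r)=\max_{x\in D^n,\ k\ge1}\ \frac{\ln \mathrm{Pack}(x,k)}{k}.$$

Define $r_k(x)=\max_{y:\,d(x,y)\le k}\big(\|f(y)-f(x)\|+r(y)\big)$, so that $r_0=r$.

**Theorem 1.5** (Main). *Let $f:D^n\to\mathbb R$ and let $r$ be any error profile.*

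1. *Every $\epsilon$-private algorithm that meets $r$ has $\epsilon\ge\frac25\gamma(f,r)$.*
2. *For every positive $\gamma\ge\gamma(f,r)$, there is a $216\gamma$-private algorithm $\mathcal A$ that meets $12r$. Moreover, for all $x$ and all integers $k\ge0$,*
$$\Pr\big[\,|\mathcal A(x)-f(x)|>12\,r_k(x)\,\big]\le \tfrac13e^{-\gamma k}.$$

Part 1 is the usual packing argument, and it holds in any normed space. The new statement is Part 2, which says that this lower bound cannot be improved beyond constants for any function or profile. We have not optimized the constants.

One consequence is a noise bound that replaces the spread of the values of $f$ near $x$ by their covering numbers. Let the *covering sensitivity* $C_{f,\beta}(x)$ be the least $\rho\ge 0$ such that, for every $k$, the set $\{f(y):d(x,y)\le k\}$ can be covered by at most $e^{\beta k}$ closed intervals of length $\rho$.

**Corollary 1.6.** *For every $f:D^n\to\mathbb R$ and $\beta>0$, some $432\beta$-private algorithm meets $12\,C_{f,\beta}$. Furthermore, $C_{f,\beta}(x)\le 4S^*_{f,\beta}(x)/\beta$ for all $x$.*

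Covering sensitivity need not be smooth, and it can vanish on some databases while being large on others. For vector-valued functions we prove the following.

**Theorem 1.7** (Dependence on the Dimension).

1. *Let $f$ take values in a $d$-dimensional normed space. For every profile $r$ and every positive $\gamma\ge\gamma(f,r)$, some $72\gamma$-private algorithm meets $96d\cdot r$.*
2. *Let $L,s\ge1$ and $M\ge256$ be integers. Put $d=M+M^2+\dots+M^L$ and $\gamma=(8\ln M)/s$. There are $D$, $n$, a linear query $f:D^n\to\ell_1^d$ and a profile $r$ with $\gamma(f,r)\le\gamma$, such that every $\epsilon$-private algorithm that meets $\frac{\sqrt M}{9}\,r$ has $\epsilon\ge L\gamma/22$.*

Fixing $L$ in Part 2 shows that a loss of a constant factor $C\ge1$ in $\epsilon$ can force a factor $d^{\Omega(1/C)}$ in the error. Fixing $M$ shows that a constant factor in the error can force a loss of $\Omega(\log d)$ in $\epsilon$. The parameter $s$ makes $\gamma$ as small as desired.

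### 1.4 The Reach of Smooth Sensitivity

The framework of [19] need not be applied to $f$ itself. Their sample-and-aggregate method, for instance, applies it to a surrogate function. The next quantity measures what the best surrogate can achieve.

**Definition 1.8** (Stretch). *For $f:D^n\to\mathbb R$ and a positive, finite profile $r$, the stretch is*
$$\kappa(f,r)=\max_{x,y:\ B_x\cap B_y=\emptyset}\ \frac1{d(x,y)}\,\ln\frac{|f(x)-f(y)|}{\min(r(x),r(y))},$$
*or $0$ if no two targets are disjoint.*

**Theorem 1.9.** *Let $f:D^n\to\mathbb R$ and let $r$ be positive and finite.*

1. *Suppose $\kappa(f,r)\le\beta/2$, where $0<\beta\le1$. Then, for suitable $g$ and $S$, the $10\beta$-private algorithm of Claim 1.3 estimates $f(x)$ with root mean squared error at most $42\,r(x)$ for all $x$.*
2. *If an $\epsilon$-private algorithm has root mean squared error at most $r(x)/4$ for all $x$, then $\epsilon\ge2\kappa(f,r)$.*
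3. *Let $\mathcal A(x)=g(x)+N(x)Z$, where $g$ is any function, $N$ is positive and $\epsilon$-smooth, and $Z$ has any fixed distribution. Suppose $\mathcal A$ is $(\epsilon,\delta)$-differentially private with $0<\epsilon\le1/4$ and $\delta\le\epsilon/20$. If $\mathcal A$ meets $r/4$, then $\epsilon\ge\kappa(f,r)/9$.*

Take any $\epsilon$-private algorithm with $0<\epsilon\le1$ whose mean squared errors are positive and finite. By Parts 1 and 2, a $10\epsilon$-private smooth sensitivity algorithm matches its root mean squared error within a factor of $168$ on every database. At constant confidence, Parts 1 and 3 show that the framework pays for the stretch, whereas the best algorithm pays only for the growth rate. Example 1 shows that the resulting gap in error is unbounded.

## 2 Attaining the Packing Bound

### 2.1 A Private Search in a Tree

A family of sets is *laminar* if any two members are nested or disjoint. The following lemma is the core of the paper.

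**Lemma 2.1.** *Suppose the targets $B_y\subseteq X$ have growth rate at most $\gamma>0$, and let $\mathcal T$ be a finite laminar family of subsets of $X$. There is a $72\gamma$-private algorithm $\mathcal A$ with the following property. If $v\in\mathcal T$, $k\ge0$, and $B_y\subseteq v$ for all $y$ with $d(x,y)\le k$, then*
$$\Pr[\mathcal A(x)\notin v]\le\tfrac16e^{-\gamma k}.$$

Add $X$ to $\mathcal T$ and discard the members that contain no target. What remains is a tree under inclusion, with root $X$. For a node $u$, let
$$\Delta_u(x)=\min\{d(x,y):B_y\subseteq u\}.$$
This quantity changes by at most $1$ between neighbors. The growth assumption says that, for every real $\theta\ge0$,
$$\text{any family of pairwise disjoint nodes with }\Delta_u(x)\le\theta\text{ has size at most }e^{\gamma\theta}.\tag{1}$$

A first attempt is the exponential mechanism [16] with score $-\Delta_u(x)$. The difficulty is that (1) says nothing about nested nodes. There may be arbitrarily many nodes with $\Delta_u(x)=0$, most of them far too large to be useful.

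We therefore descend from the root using a single noisy threshold, as in the sparse vector technique [11]. Other private tree searches appear in [15,20]. Ours may enter several children of a node. The key choice is to compare the distance to a sibling with *twice* the distance to the child. This confines all branching to nodes near the database, where (1) controls it.

The *margin* of a non-root node $c$ is
$$m_c(x)=\min_{c'\text{ sibling of }c}\Delta_{c'}(x)-2\Delta_c(x),$$
and is $+\infty$ if $c$ has no sibling. A finite margin changes by at most $3$ between neighbors.

**Algorithm 1.** Let $\lambda=4\gamma$, and consider the following experiment on input $x$.

1. Draw independent exponential variables of rate $\lambda$: one variable $\theta$, and one variable $\xi_u$ for each node $u$.
2. Call the edge from $u$ to a child $c$ *open* if $m_c(x)+\theta>\xi_u$.
3. Call a node *terminal* if it is joined to the root by open edges and no edge to a child of it is open.

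Let $w_x(u)$ be the probability that $u$ is terminal. The algorithm picks $u$ with probability proportional to $w_x(u)$, and outputs a point of $u$ fixed in advance.

There is always at least one terminal node, so $\sum_u w_x(u)\ge1$.

**Claim 2.2.** *Algorithm 1 is $72\gamma$-private.*

*Proof.* Let $\bar m_u(x)$ be the largest margin of a child of $u$, or $-\infty$ if $u$ is a leaf. Given $\theta$, the probability that $u$ is terminal is
$$q_x(\theta)=\Pr[\xi\ge \bar m_u(x)+\theta]\cdot\prod_c\Pr[\xi<m_c(x)+\theta].$$
Here $\xi$ is exponential of rate $\lambda$, and $c$ ranges over the non-root nodes on the path to $u$, including $u$.

Let $y$ be a neighbor of $x$, and compare $q_y(\theta+3)$ with $q_x(\theta)$. No factor in the product decreases. The threshold in the first factor rises by at most $6$, so that factor shrinks by at most $e^{6\lambda}$. Hence
$$w_y(u)\ge\int_0^\infty\lambda e^{-\lambda(\theta+3)}q_y(\theta+3)\,d\theta\ge e^{-9\lambda}w_x(u).$$
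The same holds with $x$ and $y$ exchanged. After normalization, the probabilities on $x$ and $y$ differ by a factor of at most $e^{18\lambda}=e^{72\gamma}$. □

**Claim 2.3.** *In every outcome of the experiment there are at most $e^{\gamma\theta}$ terminal nodes.*

*Proof.* Suppose the edges to two siblings $c,c'$ are both open. Their margins exceed $-\theta$, so
$$\Delta_{c'}(x)-2\Delta_c(x)>-\theta\qquad\text{and}\qquad\Delta_c(x)-2\Delta_{c'}(x)>-\theta.$$
Adding twice the first inequality to the second gives $\Delta_c(x)<\theta$.

The claim is trivial if there is only one terminal node. Otherwise, each terminal node $t$ has a lowest ancestor with at least two open edges to children. Let $c(t)$ be the child of that ancestor on the way to $t$. By the previous paragraph, $\Delta_{c(t)}(x)<\theta$.

The only terminal node in the subtree of $c(t)$ is $t$. So the nodes $c(t)$ are distinct and pairwise disjoint, and (1) applies. □

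*Proof of Lemma 2.1.* Privacy is Claim 2.2. Fix $x,k,v$ as in the lemma, and call a terminal node *bad* if it is not contained in $v$. The weights sum to at least $1$, so it suffices to bound the expected number of bad nodes by $e^{-\gamma k}/6$.

Consider the path from the root to $v$. Every node $c$ on it has $\Delta_c(x)=0$. If no node on the path has a sibling, all its edges are open and there is no bad node. Otherwise, list the finite margins of the path nodes as $a_1\le a_2\le\cdots$.

Each $a_i$ equals $\Delta_{c'}(x)$ for a sibling $c'$ of the corresponding path node. These siblings are disjoint from $v$, so $a_i>k$. They are also disjoint from one another. Applying (1) to $v$ and the first $i$ of them gives
$$e^{\gamma a_i}\ge i+1.\tag{2}$$

Any sibling $c'$ of a path node has margin $-2\Delta_{c'}(x)\le-2a_1$. Thus, when $\theta\le2a_1$, no edge to such a sibling is open. In that case there is at most one bad node, and there is one only if some edge of the path is closed. By (2), the probability that some edge of the path is closed is at most
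$$\sum_i\mathbb E\,e^{-\lambda(a_i+\theta)}=\frac12\sum_ie^{-4\gamma a_i}\le\frac{e^{-\gamma k}}2\sum_{i\ge1}\frac1{(i+1)^3}\le\frac{e^{-\gamma k}}8.$$
By Claim 2.3 and (2), the outcomes with $\theta>2a_1$ contribute at most
$$\int_{2a_1}^\infty\lambda e^{-\lambda\theta}e^{\gamma\theta}\,d\theta=\frac43e^{-6\gamma a_1}\le\frac43\cdot2^{-5}e^{-\gamma k}=\frac{e^{-\gamma k}}{24}.$$
The two contributions add up to $e^{-\gamma k}/6$. □

### 2.2 From Trees to the Line: Proof of Theorem 1.5

*Part 1.* Suppose $P\ge2$ databases within distance $k$ of $x$ have disjoint targets. By privacy, $\mathcal A(x)$ lands in each target with probability at least $\frac23e^{-\epsilon k}$. Hence $e^{\epsilon k}\ge\frac23P\ge P^{2/5}$, where the last step uses $2^{3/5}>3/2$.

*Part 2.* A short interval can straddle an endpoint of a very long dyadic interval. We avoid this with the one-third trick from harmonic analysis (see [17]). For $t\in\{0,1,2\}$ and $j\in\mathbb Z$, the *cells* of system $t$ at level $j$ are the half-open intervals
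$$2^j\big(m+(-1)^jt/3+[0,1)\big),\qquad m\in\mathbb Z.$$
Each system is laminar, because its endpoints at level $j+1$ are also endpoints at level $j$:
$$2^{j+1}\big(m-(-1)^jt/3\big)=2^j\big(2m-(-1)^jt+(-1)^jt/3\big).$$
At level $j$, the endpoints of the three systems are the multiples of $2^j/3$, and each belongs to exactly one system. So a closed interval shorter than $2^j/3$ lies inside a level-$j$ cell in at least two systems.

We build three finite laminar families $\mathcal T_0,\mathcal T_1,\mathcal T_2$. For each $x$ and $0\le k\le n$, let $J=[f(x)-r_k(x),\,f(x)+r_k(x)]$. This interval contains $B_y$ whenever $d(x,y)\le k$.

- If $r_k(x)=0$, put the singleton $J$ in all three families.
- If $0<r_k(x)<\infty$, choose $j$ with $6r_k(x)<2^j\le12r_k(x)$. For each $t$, put in $\mathcal T_t$ the level-$j$ cell of system $t$ that contains $J$, if there is one.

Run Algorithm 1 independently on the three families, and output the median of the three results. By composition, this is $216\gamma$-private.

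Fix $x$ and $k$ with $r_k(x)<\infty$, noting that $r_k=r_n$ for $k>n$. At least two families have a member that contains $J$ and lies within distance $12r_k(x)$ of $f(x)$. By Lemma 2.1, two such runs both land in their members except with probability $e^{-\gamma k}/3$. When they do, the median is also within $12r_k(x)$ of $f(x)$. □

### 2.3 Covering Sensitivity: Proof of Corollary 1.6

Let $r=C_{f,\beta}$. Consider databases within distance $k$ of $x$ whose targets are disjoint, and let $y$ be the one with the smallest $r(y)$. They all lie within distance $2k$ of $y$, and their values under $f$ are more than $r(y)$ apart. An interval of length $r(y)$ contains at most one of these values, so there are at most $e^{2\beta k}$ of them. Thus $\gamma(f,r)\le2\beta$, and Theorem 1.5 gives the algorithm.

For the comparison, write $S=S^*_{f,\beta}(x)$. Summing local sensitivities along a shortest path shows that, for $d(x,y)\le k$,
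$$|f(y)-f(x)|\le S\sum_{i<k}e^{\beta i}\le Se^{\beta k}/\beta.$$
Divide the interval of this radius around $f(x)$ into $\lfloor e^{\beta k}\rfloor\ge e^{\beta k}/2$ equal pieces. Each has length at most $4S/\beta$. □

## 3 Vector-Valued Functions

### 3.1 Random Trees: Proof of Theorem 1.7, Part 1

We apply Lemma 2.1 to a random family, obtained by ball carving as in [7]. For each $y$ with $0<r(y)<\infty$, let $j(y)$ be the least integer with $2^{j(y)}\ge24d\,r(y)$. Let $j^*$ be the largest of these integers.

For each level $j$ from $\min_y j(y)$ to $j^*$, draw a sequence of independent centers, uniformly from a ball that contains the $2^{j^*}$-neighborhoods of all bounded targets. The *pieces* at level $j$ are the balls of radius $2^j$ around these centers, each with the earlier balls removed.

Let $j\ge j(y)$, and consider the first center of level $j$ within distance $2^j+r(y)$ of $f(y)$. If it is within distance $2^j-r(y)$, then $B_y$ lies inside a single piece. This happens with probability
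$$\Big(\frac{2^j-r(y)}{2^j+r(y)}\Big)^d\ge1-\frac{2d\,r(y)}{2^j}.$$
Summing over levels, $B_y$ lies inside a piece at every level from $j(y)$ to $j^*$, except with probability $4d\,r(y)/2^{j(y)}\le1/6$.

When it does, put the intersection of these pieces in $\mathcal T$. Its diameter is at most $2^{j(y)+1}\le96d\,r(y)$. If $r(y)=0$, put $\{f(y)\}$ in $\mathcal T$. The family is laminar because the pieces at each level are disjoint.

Now run Algorithm 1. The family does not depend on the input, so the result is $72\gamma$-private. On each input $x$ the error exceeds $96d\,r(x)$ with probability at most $1/6+1/6$. □

### 3.2 A Lower Bound Beyond Packing: Proof of Theorem 1.7, Part 2

The query consists of $L$ histograms of very different sizes. At any one distance $k$, the large histograms have not yet moved appreciably and the small ones have few possible values. So the growth rate is about that of a single histogram. Nevertheless, an accurate answer reveals something about a typical entry through all $L$ of them.

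Let $D=[M]\times[M^2]\times\dots\times[M^L]$. Let $h_i(x)\in\mathbb Z^{M^i}$ be the histogram of the $i$-th components of the entries of $x$. Define
$$f(x)=\big(h_1(x)/M,\ h_2(x)/M^2,\ \dots,\ h_L(x)/M^L\big)\in\ell_1^d,\qquad r(x)=4/M.$$

**Claim 3.1.** *For every $x$ and $k\ge1$, there is a set of at most $M^{4k}$ points that intersects every target $B_y$ with $d(x,y)\le k$. In particular, $\gamma(f,r)\le4\ln M$.*

*Proof.* Choose $t\ge1$ with $M^{t-1}\le k<M^t$. For each such $y$, take the point that agrees with $f(y)$ on the histograms $i\le t$ and with $f(x)$ on the rest. Its distance from $f(y)$ is at most $\sum_{i>t}2k/M^i\le4/M$, so it lies in $B_y$.

It remains to count these points. With $m=M^i$, the vector $h_i(y)-h_i(x)$ is a difference of two nonnegative integer vectors, each of sum at most $k$. So it has at most $\binom{m+k}{k}^2$ possible values.

For $i=t$ we have $m\le Mk$, and the logarithm of this number is at most $2k\ln(e(M+1))$. For $i<t$, put $u=m/k\le M^{i-t+1}\le1$. The logarithm is then at most $2k\,u\ln(2e/u)\le4k\sqrt u$. Since $M\ge256$, the total is at most
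$$2k\ln(e(M+1))+4k\sum_{j\ge0}M^{-j/2}\le k(2\ln M+7)\le4k\ln M.\qquad\square$$

The next claim is a reconstruction argument in the spirit of [8].

**Claim 3.2.** *For sufficiently large $n$, every $\epsilon$-private algorithm that meets $\frac{\sqrt M}9r$ has $\epsilon\ge\frac38L\ln M$.*

*Proof.* Draw $x$ uniformly from $D^n$, and draw an independent uniform index $j\in[n]$. Call $x$ *balanced* if, for every $i$, each bin of $h_i(x)$ holds at most $2n/M^i$ entries. For large $n$ this has probability at least $11/12$.

Multiply block $i$ of the output by $M^i$ and round to the nearest integers, obtaining $\hat h_i$. Call a bin *wrong* if $\hat h_i$ and $h_i(x)$ differ there, and let $\phi_i$ be the fraction of wrong bins in histogram $i$. Each wrong bin contributes at least $1/(2M^i)$ to the error. So for every $x$, with probability at least $2/3$,
$$\sum_i\phi_i\le\frac8{9\sqrt M}\le\frac1{18}.\tag{3}$$
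If $x$ is balanced and (3) holds, at most $n/9$ entries lie in any wrong bin. Hence, with probability at least $\frac{11}{12}\cdot\frac23\cdot\frac89>\frac12$, inequality (3) holds and none of the $L$ bins of $x_j$ is wrong.

Let $x_{-j}$ be $x$ without its $j$-th entry, and let $W_i$ be the set of bins where $\hat h_i$ differs from $h_i(x_{-j})$. Let $E$ be the event that
$$x_j\in W_1\times\dots\times W_L\qquad\text{and}\qquad|W_i|\le M^i/\sqrt M\ \text{ for all }i.$$
In the situation of the previous paragraph, $W_i$ consists of the wrong bins and the bin of $x_j$. Its density is at most $\frac8{9\sqrt M}+\frac1M\le\frac1{\sqrt M}$. Therefore $\Pr[E]\ge1/2$.

Now run the algorithm with its $j$-th input replaced by a fixed element of $D$, and define $E$ in the same way. The sets $W_i$ become independent of $x_j$, so $E$ has probability at most $M^{-L/2}$. Privacy gives $\frac12\le e^\epsilon M^{-L/2}$. The claim follows because $\ln2\le\frac18\ln M$. □

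To finish the proof, we pass to databases with $ns$ entries. Call such a database *repeated* if it is obtained from some $x\in D^n$ by writing each entry $s$ times in a row. The query is the one above, divided by $s$. The profile is $4/M$ on repeated databases and $\infty$ elsewhere.

In a family of two or more disjoint targets, every target belongs to a repeated database. If these databases are within distance $k$ of a common database, their originals are within distance $\lfloor2k/s\rfloor$ of one another. By Claim 3.1, the growth rate is at most $(8\ln M)/s=\gamma$.

An $\epsilon$-private algorithm for this problem yields an $s\epsilon$-private algorithm for the original one. By Claim 3.2, $\epsilon\ge\frac3{64}L\gamma\ge L\gamma/22$. □

## 4 The Limit of Smooth Sensitivity

### 4.1 Building a Surrogate: Proof of Theorem 1.9, Part 1

The assumption $\kappa(f,r)\le\beta/2$ says that, for all $y,y'$,
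$$|f(y)-f(y')|\le\max\Big(r(y)+r(y'),\ \min(r(y),r(y'))\,e^{\beta d(y,y')/2}\Big).\tag{4}$$
Put $R_y(x)=r(y)e^{\beta d(x,y)}$. For any $x$, one of $d(x,y)$ and $d(x,y')$ is at least $d(y,y')/2$. So $R_y(x)+R_{y'}(x)$ is at least the right side of (4).

It follows that, for fixed $x$, the closed intervals $f(y)\pm R_y(x)$ intersect pairwise. They therefore have a common point, which we call $g_0(x)$.

Let $T(x)=\min_yR_y(x)$. This function is $\beta$-smooth, and $T\le r$. If $y$ attains the minimum at $x$, then
$$|g_0(x')-f(y)|\le T(x)\,e^{\beta d(x,x')}\quad\text{for all }x'.\tag{5}$$

We reduce the sensitivity of $g_0$ by averaging. Let $s=\lceil1/\beta\rceil$, so that $1\le\beta s\le2$, and define
$$G_j(x)=\max_{x':\,d(x,x')\le j}g_0(x'),\qquad g(x)=\frac1s\sum_{j=0}^{s-1}G_j(x).$$
For neighbors $x,x'$ we have $G_j(x')\le G_{j+1}(x)$. The sum telescopes, and (5) gives
$$g(x')-g(x)\le\frac{G_s(x)-G_0(x)}s\le2e^2\beta\,T(x).$$
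Exchanging $x$ and $x'$ and using $T(x')\le eT(x)$, we get $LS_g(x)\le2e^3\beta\,T(x)$. Hence $S=41\beta T$ is a $\beta$-smooth upper bound on $LS_g$.

If $d(x,x')\le s-1$, then $|g_0(x')-f(x)|\le R_x(x')\le e\,r(x)$. Thus $|g(x)-f(x)|\le e\,r(x)$. The noise $\eta$ of Claim 1.3 has mean $0$ and variance $1$. The root mean squared error is therefore at most $\sqrt{e^2+41^2}\;r(x)\le42\,r(x)$. □

### 4.2 Lower Bounds: Proof of Theorem 1.9, Parts 2 and 3

Fix $x,y$ with disjoint targets and $r(x)\le r(y)$. Write $k=d(x,y)$ and $\Gamma=|f(x)-f(y)|$, so that $\Gamma>r(x)+r(y)$.

*Part 2.* This is a standard two-point argument. Consider the event that the output is at distance less than $\Gamma/2$ from $f(y)$. By Markov's inequality for the squared error, it has probability at least $3/4$ on $y$ and at most $r(x)^2/(4\Gamma^2)$ on $x$. Hence $e^{\epsilon k}\ge3\Gamma^2/r(x)^2$, as required.

*Part 3.* Let $z_0$ be a median of $Z$, so that $\mu(x')=g(x')+N(x')z_0$ is a median of $\mathcal A(x')$. A closed interval of probability greater than $1/2$ contains every median. In particular, $|\mu(x')-f(x')|\le r(x')/4$ for all $x'$.

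Let $w=\min_{x'}r(x')/(2N(x'))$. Accuracy at the minimizer shows that $Z$ lies in some closed interval of length $w$ with probability at least $2/3$. So every $\mathcal A(x')$ has probability at least $2/3$ on an interval of length $W(x')=wN(x')$. The function $W$ is $\epsilon$-smooth, and $W\le r/2$.

Let $s=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. If $d(x',x'')\le s$, then $\mathcal A(x'')$ lands in that same interval with probability at least
$$\tfrac23e^{-\epsilon s}-s\delta\ \ge\ \tfrac23e^{-1/4}-\tfrac1{80}\ >\ \tfrac12.$$
The interval thus contains both medians, and $|\mu(x')-\mu(x'')|\le W(x')$.

Cut a shortest path from $x$ to $y$ into at most $1+8\epsilon k$ segments of length at most $s$. Along this path $W\le e^{\epsilon k}r(x)/2$. Therefore
$$\Gamma\le\frac{r(x)+r(y)}4+(1+8\epsilon k)\,e^{\epsilon k}\,\frac{r(x)}2\le\frac\Gamma4+e^{9\epsilon k}\,\frac{r(x)}2.$$
This gives $\Gamma\le e^{9\epsilon k}r(x)$, so $\kappa(f,r)\le9\epsilon$. □

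**Example 1.** Let $f$ be the median of $n$ bits, where $n$ is odd and large. Fix a small $\beta>0$ and let $k=\lceil1/\beta\rceil$. If at least $k$ changes are needed to flip the median of $x$, then $C_{f,\beta}(x)=0$. Indeed, $f$ takes one value within any distance $j<k$, and at most $2\le e^{\beta j}$ values within any distance $j\ge k$. So Corollary 1.6 gives the exact answer with probability $2/3$ on all these databases.

Two of them have different medians and lie at distance less than $2k$. By Part 3 of Theorem 1.9, an algorithm of the form described there cannot meet a tolerance below $\frac14\min(\frac12,e^{-18\epsilon k})$ on both. For $\epsilon=O(\beta)$ this is a positive constant, whatever the surrogate and the noise distribution.

In this example the gap can be closed by rounding a noisy answer. Theorem 1.5 closes it, up to constants, for every real-valued function and every profile. ◇

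**Remark 1.** Algorithm 1 needs the distances $\Delta_u(x)$ for all nodes of a tree that may be exponentially large. We leave open for which functions it can be implemented efficiently. The exact trade-off between the two losses in Theorem 1.7 is also open.

## References

[1] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[2] A. Beimel, S. P. Kasiviswanathan, and K. Nissim. Bounds on the sample complexity for private learning and private data release. In *TCC*, 2010.

[3] A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of private learners. In *ITCS*, 2013.

[4] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

[5] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

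[6] M. Bun and T. Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. In *NeurIPS*, 2019.

[7] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *FOCS*, 1998.

[8] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[9] D. Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.

[10] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[11] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan. On the complexity of differentially private data release: Efficient algorithms and hardness results. In *STOC*, 2009.

[12] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

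[13] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[14] R. Hladík and J. Tětek. Smooth sensitivity revisited: Towards optimality. arXiv:2407.05067, 2024.

[15] H. Kaplan, K. Ligett, Y. Mansour, M. Naor, and U. Stemmer. Privately learning thresholds: Closing the exponential gap. In *COLT*, 2020.

[16] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[17] T. Mei. BMO is the intersection of two translates of dyadic BMO. *Comptes Rendus Mathématique*, 336(12), 2003.

[18] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

[19] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007. Numbering follows the full version of May 17, 2011.

[20] J. Zhang, X. Xiao, and X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. In *SIGMOD*, 2016.
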